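# The sharp summability exponent of gradients in adaptive trust region methods on bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Zhang and Shen proved that the gradients in their adaptive trust region methods tend to zero if the objective is $C^2$ with a bounded level set, the model matrices $B_k$ are bounded, and certain angle cosines $\tau_k$ stay away from zero. We keep the bounded level set and drop the last two assumptions. If the objective is $C^r$, $r\ge2$, and its Hessian has nullity at most $\nu$, $\nu\ge1$, at the stationary points of the level set, then
$$\sum_k\frac{\tau_k\|g_k\|^{p}}{1+\|B_k\|}<\infty,\qquad p=\min\Big\{2,\ 1+\frac{\nu-1}{r-1}\Big\}.$$
One may always take $\nu$ to be the dimension. Under the original assumptions on $B_k$ and $\tau_k$, only $o(\varepsilon^{-p})$ iterations have $\|g_k\|\ge\varepsilon$, and for $C^\infty$ objectives this holds with every exponent above one. No convexity or Łojasiewicz inequality is used. Examples show that $p$ cannot be lowered for this class of methods.

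**Keywords.** Adaptive trust region method, global convergence, iteration complexity, near-critical values.

## 1. Introduction

Trust region methods are a standard tool for the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is twice continuously differentiable. We use the following notation:

- $x_k$ is the current iterate, $f_k=f(x_k)$, $g=\nabla f$ and $g_k=g(x_k)$;
- $B_k$ is a symmetric model matrix;
- $L(x_0)=\{x:f(x)\le f(x_0)\}$;
- $\|\cdot\|$ is the Euclidean norm or an induced norm, and $\mathbb B(x,\rho)$ is a closed ball.

Shi, Zhang and Shen [12] compute a fresh initial radius at each iteration from a descent direction $q_k$. Put
$$\tau_k=-\frac{g_k^Tq_k}{\|g_k\|\,\|q_k\|}\in(0,1].$$
Their main theorem [12, Theorem 3.1] states that $\tau_k\|g_k\|\to0$ if $L(x_0)$ and $\{B_k\}$ are bounded. It gives $\|g_k\|\to0$ under the angle condition
$$\tau_k\ge\tau>0\quad\text{for all }k. \tag{2}$$

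For many radius rules, bounded matrices are now known to give $\|g_k\|<\varepsilon$ within $O(\varepsilon^{-2})$ iterations; see Curtis, Lubberts and Robinson [7] and Rieussec and Bastin [11]. Gratton, Sim and Toint [9] refined bounds of this type to $o(\varepsilon^{-2})$ for a fixed objective. Powell [10] and Diouane, Habiboullah and Orban [8] treated growing matrices.

Cartis, Gould and Toint [6] showed that the exponent $2$ cannot be lowered in general. Their iterates are unbounded, so their examples lie outside the setting of [12]. Stronger conclusions are available under a Łojasiewicz inequality [1], but even $C^\infty$ functions need not satisfy one.

This paper determines the exponent when the level set is bounded. Theorem 3.1 proves the inequality in the abstract for arbitrary symmetric matrices and descent directions. Its elementary case $p=2$ already contains the theorem of [12]. With bounded matrices it also replaces (2) by the exact condition $\sum\tau_k=\infty$.

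The main contribution is the case $p<2$, which occurs when the order of smoothness $r$ exceeds the nullity bound $\nu$. For example, under the assumptions of [12], a $C^5$ objective with $\nu=2$ needs $o(\varepsilon^{-5/4})$ iterations in any number of variables. The constants depend on the problem, so there is no conflict with dimension-free lower bounds [5]. Algorithms designed for small dimension, such as that of Vavasis [13], can also beat $\varepsilon^{-2}$. Here the algorithm is unchanged.

The proof builds on Yomdin's quantitative Sard theory [15, 16]. Combined with a sufficient decrease estimate, his theorem yields the exponents strictly above $p$ when $\nu=n$. We add a packing estimate across scales, which reaches $p$ itself, and a reduction from $n$ to $\nu$. Endpoint forms of the qualitative Sard theorem go back to Bates [2]. Integrating over function values to control descent paths is familiar from Bolte, Daniilidis, Ley and Mazet [4]. Our examples adapt Whitney's nested cubes [14].

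Section 2 contains the algorithm and the lemmas. Sections 3 and 4 treat global convergence and its rate. Section 5 proves sharpness, and Section 6 concludes.

## 2. The algorithm and some properties

At $x_k$ the method of [12] solves subproblems of the form
$$\min\ m_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\alpha. \tag{3}$$
The first trial radius is
$$s_k=-\frac{g_k^Tq_k}{q_k^T\hat B_kq_k}\,\|q_k\|,\qquad \hat B_k=B_k+i_kI,$$
where $i_k$ is the least nonnegative integer with $q_k^T\hat B_kq_k>0$. One may instead take the least such integer that makes $\hat B_k$ positive definite. In both cases $i_k\le\|B_k\|+1$.

We use the following assumptions, each only where stated.

**(H1)** $f\in C^2(\mathbb R^n)$ and $L(x_0)$ is bounded.

**(H2)** $\sup_k\|B_k\|<\infty$.

**(H3)** For integers $r\ge2$ and $1\le\nu\le n$, we have $f\in C^r(\mathbb R^n)$, and $\dim\ker\nabla^2f(x)\le\nu$ at every stationary point $x\in L(x_0)$.

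The first two are those of [12]. Note that (H1) implies (H3) with $r=2$ and $\nu=n$. Throughout,
$$p=\min\Big\{2,\ 1+\frac{\nu-1}{r-1}\Big\},\qquad \beta_k=1+\|B_k\|,\qquad w_k=\frac{\tau_k}{\beta_k}.$$

**Algorithm (A).**

*Step 0.* Choose $c,\eta\in(0,1)$ and $x_0$. Set $k=0$.

*Step 1.* If $g_k=0$, stop. Otherwise choose a symmetric $B_k$ and a vector $q_k$ with $g_k^Tq_k<0$. Set $\alpha=s_k$.

*Step 2.* Let $d$ solve (3). If $f_k-f(x_k+d)<-\eta\,m_k(d)$, replace $\alpha$ by $c\alpha$ and repeat Step 2.

*Step 3.* Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+d$. Increase $k$ by one and go to Step 1.

An iteration is one passage from $x_k$ to $x_{k+1}$. Sums over $k$ range over the iterations performed.

**Lemma 2.1.** *Assume (H1). Let $K\ge1$ bound $\|g\|$ and $\|\nabla^2f\|$ at all points within distance one of $L(x_0)$. Then Step 2 terminates, and*
$$f_k-f_{k+1}\ge\frac\eta2\|g_k\|\min\Big\{\alpha_k,\frac{\|g_k\|}{\beta_k}\Big\}\ge\kappa w_k\|g_k\|^2,\qquad \kappa=\frac{c\eta(1-\eta)}{4K}. \tag{4}$$

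*Proof.* Comparison with a step along $-g_k$ gives the usual Cauchy estimate
$$-m_k(d)\ge\tfrac12\|g_k\|\min\{\alpha,\|g_k\|/\beta_k\}.$$
Put $\bar\alpha=(1-\eta)\|g_k\|/(K\beta_k)\le1$. If $\alpha\le\bar\alpha$, then
$$f(x_k+d)-f_k-m_k(d)\le\tfrac12K\beta_k\alpha^2\le\tfrac12(1-\eta)\|g_k\|\alpha\le-(1-\eta)m_k(d),$$
so the step is accepted. Since $\|\hat B_k\|\le2\beta_k$, we have $s_k\ge w_k\|g_k\|/2$. Therefore
$$\alpha_k\ge\min\{s_k,c\bar\alpha\}\ge\frac{c(1-\eta)}{2K}\,w_k\|g_k\|.$$
The acceptance test and the Cauchy estimate now give (4). ∎

We quote one result on polynomials.

**Lemma 2.2** (Yomdin [15]; see also [16]). *For all $\nu$ and $d$ there is a number $Y(\nu,d)$ with the following property. If $P$ is a polynomial of degree at most $d$ on $\mathbb R^\nu$, $D$ is a ball of radius $\rho$, and $\gamma>0$, then*
$$\{P(u):u\in D,\ \|\nabla P(u)\|\le\gamma\}$$
*can be covered by $Y(\nu,d)$ intervals of length $\gamma\rho$.*

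In the next two lemmas, $F\in C^r(\mathbb R^\nu)$ is supported in $\mathbb B(0,R)$ and satisfies $\|D^rF\|\le M$, with $r\ge2$. The letter $C$ denotes constants depending only on $\nu,r,M,R$. Dyadic cubes are half open, and $\delta_Q$ is the side of $Q$.

**Lemma 2.3.** *Let $\mathcal Q$ be the family of dyadic cubes $Q$ with $\delta_Q\le1$ that contain a point $u_Q$ satisfying*
$$(\delta_Q/2)^{r-1}<\|\nabla F(u_Q)\|\le\delta_Q^{\,r-1}. \tag{5}$$
*Then $\sum_{Q\in\mathcal Q}\delta_Q^{\,\nu}\le C$.*

*Proof.* We attach to each cube a ball of comparable size and show that these balls have bounded overlap.

Fix $a\in(0,1]$ with $M(4a)^{r-1}\le1/4$. For $Q\in\mathcal Q$ write $\delta=\delta_Q$ and $\gamma=\|\nabla F(u_Q)\|$. Let $T$ be the Taylor polynomial of $\nabla F$ of degree $r-2$ at $u_Q$. On $\mathbb B(u_Q,2a\delta)$,
$$\|\nabla F-T\|\le M(2a\delta)^{r-1}\le\gamma/4.$$
Let $y_Q$ maximize $\|T\|$ on $\mathbb B(u_Q,a\delta)$, with maximum $S\ge\gamma$. By scaling and the equivalence of norms on polynomials of bounded degree, there is $C_0=C_0(\nu,r)\ge1$ such that $\|DT\|\le C_0S/(a\delta)$ on $\mathbb B(u_Q,2a\delta)$. Put $b=a/(4C_0)\le1/4$. Then $\|T\|\ge S/2$ on $\mathbb B(y_Q,2b\delta)$, and so
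$$\|\nabla F\|\ge\gamma/4>(\delta/8)^{r-1}\quad\text{on }\mathbb B(y_Q,2b\delta). \tag{6}$$

Let $D_Q=\mathbb B(y_Q,b\delta_Q)$. Suppose that $D_Q$ meets $D_{Q'}$ and that $\delta_{Q'}\le b\delta_Q/2$. Then
$$\|u_{Q'}-y_Q\|\le(a+b)\delta_{Q'}+b\delta_Q\le2b\delta_Q.$$
Now (6) for $Q$ and (5) for $Q'$ give $\delta_{Q'}>\delta_Q/8$, which contradicts $b\le1/4$.

Thus the balls containing a given point come from a bounded number of dyadic sizes. Each size $\delta$ contributes a bounded number of them, because the corresponding cubes come within $2\delta$ of that point. All the balls lie in $\mathbb B(0,R+2)$. Adding their volumes proves the lemma. ∎

**Lemma 2.4.** *Suppose $r>\nu$. Let $u_k\in\mathbb B(0,R)$ and $\epsilon_k\in(0,1]$, and let $J_k$ be pairwise disjoint intervals, with*
$$\|\nabla F(u_k)\|\le\epsilon_k,\qquad J_k\subset[F(u_k)-\epsilon_k^2,\ F(u_k)+\epsilon_k^2].$$
*Then $\sum_k|J_k|\,\epsilon_k^{\,p-2}\le C$.*

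*Proof.* Here $p=1+(\nu-1)/(r-1)<2$.

*Case 1: $r\ge3$.* Let $\delta_k\le1$ be the power of two with
$$\delta_k/2<\max\big\{\|\nabla F(u_k)\|^{1/(r-1)},\ \epsilon_k^{2/r}\big\}\le\delta_k,$$
and let $Q_k$ be the dyadic cube of side $\delta_k$ that contains $u_k$.

Fix a dyadic cube $Q$ of side $\delta$. Following Yomdin, let $P$ be the Taylor polynomial of $F$ of degree $r-1$ at the center of $Q$. On $Q$ we have $|F-P|\le C\delta^r$ and $\|\nabla F-\nabla P\|\le C\delta^{r-1}$. If $Q_k=Q$, then $\|\nabla P(u_k)\|\le C\delta^{r-1}$, and every point of $J_k$ is within $C\delta^r$ of $P(u_k)$. By Lemma 2.2, all these $J_k$ lie in a union of a bounded number of intervals of length $C\delta^r$. Since they are disjoint,
$$\sum_{k:\,Q_k=Q}|J_k|\le C\delta_Q^{\,r}. \tag{7}$$

Consider first the indices with $\epsilon_k^{2/r}>\delta_k/2$. For them $\epsilon_k^{p-2}\le C\delta_k^{r(p-2)/2}$. At most $C\delta^{-\nu}$ dyadic cubes of side $\delta\le1$ meet $\mathbb B(0,R)$. By (7), these indices contribute at most
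$$C\sum_{j\ge0}2^{-j(rp/2-\nu)}.$$
This is finite because
$$\frac{rp}2-\nu=\frac{(r-2)(r-\nu)}{2(r-1)}>0.$$

For every other index, $u_k$ satisfies (5) in $Q_k$. Hence $Q_k\in\mathcal Q$ and
$$\epsilon_k^{p-2}\le\|\nabla F(u_k)\|^{p-2}\le C\delta_k^{(r-1)(p-2)}=C\delta_k^{\nu-r}.$$
By (7) and Lemma 2.3, these indices contribute at most $C\sum_{Q\in\mathcal Q}\delta_Q^\nu\le C$.

*Case 2: $r=2$.* Then $\nu=p=1$. The set $V$ of critical values of $F$ is compact, and it has measure zero by Sard's theorem.

Given $t\in J_k$, move from $u_k$ in the direction in which $F$ approaches $t$. Stop as soon as $F=t$ or $F'=0$, which must occur because $F$ has compact support. Along the way $d(F'^2)/dF=2F''$, so $F'^2\le(1+2M)\epsilon_k^2$. If we stop at a critical point, then $\operatorname{dist}(t,V)\le\epsilon_k^2$. In either case,
$$\frac1{\epsilon_k}\le\operatorname{dist}(t,V)^{-1/2}+\sqrt{1+2M}\sum_{F(u)=t,\ F'(u)\ne0}\frac1{|F'(u)|}.$$
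It suffices to bound the integral of the right side over $[\min V-1,\max V+1]$, which contains every $J_k$. By a change of variables, the sum has integral at most $2R$. The first term has integral $4+2\sqrt2\sum_I|I|^{1/2}$, where $I$ runs over the bounded gaps of $V$.

The last series is of the kind studied by Bates and Norton [3], and we bound it directly. Take finitely many gaps. Choose one critical point for each distinct endpoint, and order these points as $z_1<\dots<z_l$ in $[-R,R]$. Taylor's formula gives
$$\sum_i|F(z_{i+1})-F(z_i)|^{1/2}\le2R\sqrt M.$$
The left side is the weight of a spanning tree on the endpoints, with edge weights $|s-t|^{1/2}$. The path through the endpoints in increasing order is a minimum spanning tree, since any other edge is the heaviest in the cycle that it closes. This path has every chosen gap as an edge. Hence $\sum_I|I|^{1/2}\le2R\sqrt M$. ∎

The last lemma is a form of the classical Lyapunov–Schmidt reduction.

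**Lemma 2.5.** *Assume (H3), and let $\bar x\in L(x_0)$ be stationary. There are orthonormal coordinates $x=(u,v)\in\mathbb R^\nu\times\mathbb R^{n-\nu}$ centered at $\bar x$, a bounded open neighborhood $U$ of $\bar x$, a compactly supported $F\in C^r(\mathbb R^\nu)$ and a constant $A>0$ such that*
$$\|\nabla F(u)\|\le A\|g(x)\|,\qquad|f(x)-F(u)|\le A\|g(x)\|^2\qquad(x\in U).$$

*Proof.* If $\nu=n$, multiply $f$ by a cutoff function equal to one near $\bar x$.

Otherwise let the $v$-space be spanned by $n-\nu$ orthonormal eigenvectors of $\nabla^2f(\bar x)$ with nonzero eigenvalues. Then $E=\nabla^2_{vv}f(\bar x)$ is invertible. The implicit function theorem gives a $C^{r-1}$ map $\psi$ near $0$ with $\psi(0)=0$ and $\nabla_vf(u,\psi(u))=0$. Put $F(u)=f(u,\psi(u))$. Its gradient $\nabla_uf(u,\psi(u))$ is $C^{r-1}$, so $F$ is $C^r$.

Near $\bar x$ we have $\|\nabla^2_{vv}f-E\|\le1/(2\|E^{-1}\|)$. Integrating from $\psi(u)$ to $v$ gives
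$$\|v-\psi(u)\|\le2\|E^{-1}\|\,\|g(x)\|.$$
If $K'$ bounds the Hessian near $\bar x$, then
$$\|\nabla F(u)\|\le\|g(x)\|+K'\|v-\psi(u)\|,\qquad|f(x)-F(u)|\le\tfrac12K'\|v-\psi(u)\|^2.$$
Both estimates follow. Finally, multiply $F$ by a cutoff function equal to one near $0$, and shrink $U$. ∎

## 3. Global convergence

**Theorem 3.1.** *Assume (H1) and (H3). There is a constant $C$, independent of the choices of $B_k$ and $q_k$, such that every run of Algorithm (A) satisfies*
$$\sum_k\frac{\tau_k}{1+\|B_k\|}\,\|g_k\|^p\le C,\qquad p=\min\Big\{2,\ 1+\frac{\nu-1}{r-1}\Big\}. \tag{8}$$
*Suppose moreover that $\nu=n$, that $L(x_0)\subset\mathbb B(0,R)$, and that the derivatives of $f$ of orders $0,\dots,r$ are bounded by $M$ on $\mathbb B(0,R+1)$. Then $C$ depends only on $n,r,R,M,c,\eta$.*

*Proof.* Summing (4) gives
$$\sum_kw_k\|g_k\|^2\le(f_0-\min f)/\kappa. \tag{9}$$
This settles the case $r\le\nu$, so let $r>\nu$. By (4), the intervals
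$$J_k=\big(f_k-\kappa w_k\|g_k\|^2,\ f_k\big]$$
are pairwise disjoint, and $|J_k|\le\|g_k\|^2$.

Take a stationary point of $L(x_0)$, with $U,F,A$ as in Lemma 2.5. Shrink $U$ so that $(A+1)\|g\|\le1$ on it. For $x_k=(u_k,v_k)\in U$ put $\epsilon_k=(A+1)\|g_k\|$. Then $\|\nabla F(u_k)\|\le\epsilon_k$, and every point of $J_k$ is within $(A+1)\|g_k\|^2\le\epsilon_k^2$ of $F(u_k)$. Lemma 2.4 gives
$$\kappa(A+1)^{p-2}\sum_{k:\,x_k\in U}w_k\|g_k\|^p=\sum_{k:\,x_k\in U}|J_k|\,\epsilon_k^{p-2}\le C_U,$$
where $C_U$ does not depend on the run.

Finitely many such neighborhoods cover the stationary points of the compact set $L(x_0)$. On the rest of $L(x_0)$ we have $\|g\|\ge\gamma$ for some $\gamma>0$. There $\|g_k\|^p\le\gamma^{p-2}\|g_k\|^2$, and (9) applies. This proves (8).

For the last assertion, let $F$ be $f$ times a fixed cutoff function that equals one near $\mathbb B(0,R)$ and is supported in $\mathbb B(0,R+1)$. Apply Lemma 2.4 with $\epsilon_k=\|g_k\|$ to the indices with $\|g_k\|\le1$, and apply (9) to the others. ∎

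Under (H1) and (H2), inequality (9) gives $\sum\tau_k\|g_k\|^2<\infty$. In particular $\tau_k\|g_k\|\to0$, which is Theorem 3.1 of [12]. The cosine appears only to the first power, and this yields the exact replacement for (2).

**Corollary 3.2.** *Under (H1) and (H2), every infinite run with $\sum\tau_k=\infty$ satisfies $\|g_k\|\to0$. Conversely, every summable sequence in $(0,1)$ is the sequence $\{\tau_k\}$ of a run that satisfies (H1) and (H2) and converges to a nonstationary point.*

*Proof.* By (9), $\liminf\|g_k\|=0$. Suppose that $\bar x$ is a nonstationary accumulation point, and choose $\rho,\gamma>0$ with $\|g\|\ge\gamma$ on $\mathbb B(\bar x,\rho)$. Since $f_k-f_{k+1}\to0$, (4) and (H2) give
$$f_k-f_{k+1}\ge\tfrac12\eta\gamma\|x_{k+1}-x_k\|$$
for all large $k$ with $x_k$ in this ball. Choose a large $l$ with
$$\|x_l-\bar x\|+\frac{2(f_l-f(\bar x))}{\eta\gamma}<\rho.$$
By induction all later iterates stay in the ball, which contradicts $\liminf\|g_k\|=0$. So every accumulation point of the bounded sequence $\{x_k\}$ is stationary, and $\|g_k\|\to0$.

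For the converse take $f(x)=\|x\|^2/2$ on $\mathbb R^2$, $x_0\ne0$, $B_k=I$, and $q_k$ with the prescribed cosine. Then $s_k=\tau_k\|x_k\|$ and $x_{k+1}=(1-\tau_k)x_k$. The limit is nonzero. ∎

**Remark 3.3.** The proof of Theorem 3.1 uses the algorithm only through $f_k-f_{k+1}\ge\kappa w_k\|g_k\|^2$, with $\kappa w_k\le1$. It therefore applies to any descent method with this property.

## 4. Convergence rate

Let $N(\varepsilon)$ be the number of all iterations with $\|g_k\|\ge\varepsilon$. It bounds the index of the first iterate with $\|g_k\|<\varepsilon$.

**Theorem 4.1.** *Assume (H1) and (H3).*

*(a) If $W_k=\sum_{j\le k}w_j\to\infty$, then $\min_{j\le k}\|g_j\|=o(W_k^{-1/p})$.*

*(b) If (H2) and (2) hold, then $\sum\|g_k\|^p<\infty$ and*
$$N(\varepsilon)\le C\tau^{-1}\big(\sup_k\beta_k\big)\,\varepsilon^{-p},$$
*with $C$ as in (8). For each run, $N(\varepsilon)=o(\varepsilon^{-p})$ as $\varepsilon\to0$.*

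*(c) If (H2) and (2) hold and $f\in C^\infty$, then $\sum\|g_k\|^{\sigma}<\infty$ and $N(\varepsilon)=o(\varepsilon^{-\sigma})$ for every $\sigma>1$, whatever the nullity of the Hessian.*

*Proof.* For $l<k$,
$$(W_k-W_l)\min_{j\le k}\|g_j\|^p\le\sum_{j>l}w_j\|g_j\|^p.$$
Letting $k\to\infty$ and then $l\to\infty$ proves (a).

In (b) we have $w_k\ge\tau/\sup_j\beta_j$, and
$$\varepsilon^pN(\varepsilon)\le\sum_k\min\{\varepsilon^p,\|g_k\|^p\}.$$
The bound follows from (8), and the right side tends to zero by dominated convergence.

For (c), apply (b) with $\nu=n$ and $r$ so large that $p\le\sigma$. ∎

## 5. Worst-case examples

The next theorem shows that $p$ cannot be lowered, even under (H2) and with $\tau_k=1$. When $r>\nu$, no unbounded factor can be gained at all.

**Theorem 5.1.** *Let $r\ge2$, $1\le\nu\le n$ and $c,\eta\in(0,1)$. Put $\sigma=p$ if $r>\nu$, and let $\sigma\in(1,2)$ be arbitrary if $r\le\nu$. Let $\omega$ be a positive function with $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

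*There are $f$ and $x_0$ satisfying (H1) and (H3), and a run with $q_k=-g_k$ and $B_k=b_kI$, $0<b_k\le1$, such that $\|g_k\|$ is nonincreasing and*
$$\sum_k\omega(\|g_k\|)\|g_k\|^\sigma=\infty,\qquad\limsup_{\varepsilon\to0}\ \omega(\varepsilon)\,\varepsilon^\sigma N(\varepsilon)=\infty.$$
*If $n\ge2$, there is also a $C^\infty$ function satisfying (H1), and a run of the same form, with $\sum\|g_k\|=\infty$.*

*Proof.* Define $t$ by $\sigma=1+(t-1)/(r-1)$. If $r>\nu$, then $t=\nu$, and we fix $\lambda\in(2^{\nu/r},2)$. If $r\le\nu$, then $1<t<r$, and we put $\lambda=2^{\nu/t}>2$. In both cases $\mu=\max\{2,\lambda\}$ satisfies
$$\mu^t=2^\nu<\lambda^r,\qquad\mu\le\lambda^r.$$
Put $a_0=1$ and $a_{j+1}=2(a_j+2\lambda^j)$. Since $\lambda\ne2$, we have $2^j\le a_j\le C\mu^j$. In Steps 1 and 2, all constants are independent of the depth $H\ge1$.

*Step 1: a staircase on nested cubes.* Start with a cube of level $H$ and side $a_H$, centered at $0\in\mathbb R^\nu$. Cut each cube of level $j+1$ into $2^\nu$ equal cubes $Q^+$, numbered $0,\dots,2^\nu-1$. The cube $Q$ of side $a_j$ concentric with $Q^+$ is a cube of level $j(Q)=j$. It inherits the number $i(Q)$ of $Q^+$.

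The margin between $Q$ and the boundary of $Q^+$ is $\lambda^j$. Choose a smooth $\chi_Q$, equal to one near $Q$ and supported in the interior of $Q^+$, with $\|D^r\chi_Q\|\le C\lambda^{-rj}$. Define
$$\Phi_0=\Gamma\sum_{Q:\,j(Q)<H}i(Q)\,\lambda^{rj(Q)}\chi_Q,$$
where $\Gamma>0$ is fixed below. The supports of the $\nabla\chi_Q$ are pairwise disjoint, so $\|D^r\Phi_0\|\le C\Gamma$.

On each of the $2^{\nu H}$ unit cubes of level zero, $\Phi_0$ has a constant value $\Gamma\sum_{j<H}i_j\lambda^{rj}$. Take two such cubes, and let $j$ be the highest level at which their digits $i_j$ differ. Their values differ by at least
$$\Gamma\lambda^{rj}\Big(1-\frac{2^\nu-1}{\lambda^r-1}\Big)>0,$$
while their centers are at most $\sqrt\nu\,a_{j+1}\le C\lambda^{rj}$ apart. List the centers $z_1,z_2,\dots$ by decreasing value. For a sufficiently large fixed $\Gamma$,
$$\Phi_0(z_i)-\Phi_0(z_{i+1})\ge\|z_i-z_{i+1}\|. \tag{10}$$

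*Step 2: tilting and rescaling.* Fix a smooth $\chi$ that equals one on $\mathbb B(0,1/4)$ and is supported in the interior of $\mathbb B(0,1/2)$. Let $e_i$ be the unit vector from $z_i$ towards $z_{i+1}$. For the last center, $e_i$ is a unit vector specified in Step 3. Put
$$\Phi(u)=\Phi_0(u)-\sum_i\chi(u-z_i)\,e_i^T(u-z_i).$$
The values at the centers are unchanged, and $\|D^r\Phi\|\le C$.

Let $\ell=2\sqrt\nu\,a_H$. The function $\ell^{-r}\Phi(\ell u)$ is supported in $\mathbb B(0,1/4)$ and has uniformly bounded $r$-th derivative. Hence its whole $C^r$ norm is uniformly bounded. Fix $\theta\in(0,1/4]$ with $|\theta\ell^{-r}\Phi|\le1/4$ for all $H$, and define the block
$$\varphi(u)=\chi(u)+\theta\ell^{-r}\Phi(\ell u).$$
It has $2^{\nu H}=\mu^{tH}\ge c_0\ell^t$ centers $z_i/\ell$, where $c_0>0$. Its values at the centers lie in $[3/4,5/4]$.

*Step 3: joining the blocks.* For $l\ge1$ put $\rho_l=4^{-l}$ and $y_l=(\rho_l,0,\dots,0)$. The balls $\mathbb B(y_l,\rho_l/2)$ are disjoint. Let
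$$F_l(u)=A_l\,\varphi_l\big((u-y_l)/\rho_l\big),$$
where $\varphi_l$ is a block of depth $H_l$ and scale $\ell_l$. Its last direction points to the first center of $F_{l+1}$.

Choose the amplitudes $A_l>0$ before the depths, so that
$$A_l\le\rho_l^2,\qquad A_{l+1}\le A_l/5,\qquad\|F_l\|_{C^r}\le2^{-l}$$
for every choice of depths. Let $G\ge0$ be smooth, zero on $\mathbb B(0,1)$, and tend to infinity at infinity. Then
$$f(u,v)=G(u)+\sum_lF_l(u)+\tfrac12\|v\|^2,\qquad(u,v)\in\mathbb R^\nu\times\mathbb R^{n-\nu},$$
satisfies (H1) and (H3). We work in the subspace $v=0$ from now on. Put
$$\varepsilon_l=\frac{\theta A_l}{\rho_l}\,\ell_l^{1-r},\qquad h_l=\frac{\rho_l}{4\ell_l}\ge\varepsilon_l.$$

Let $z$ be a center of $F_l$, let $z'$ be the next center, and let $e$ be the unit vector from $z$ to $z'$. On $\mathbb B(z,h_l)$ the function $f(\cdot,0)$ is affine with gradient $-\varepsilon_le$. Also $\|z'-z\|\ge2h_l$, and
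$$f(z)-f(z')\ge\varepsilon_l\|z'-z\|. \tag{11}$$
Within a block, (11) is (10) rescaled. Between blocks, the left side is at least $\frac34A_l-\frac54A_{l+1}\ge A_l/2$, while the right side is at most $2\rho_l\varepsilon_l\le A_l/2$.

*Step 4: the run.* Start at the first center of $F_1$. With $q_k=-g_k$ and $B_k=b_kI$, the first trial step is $d=-g_k/b_k$, and $-m_k(d)=\|g_k\|\|d\|/2$.

From a center $z$ of $F_l$, take $T=\lfloor h_l/\varepsilon_l\rfloor$ iterations with $b_k=1$. Each step equals $\varepsilon_le$ and stays in the ball where $f$ is affine, so it is accepted.

The remaining distance to $z'$ is $D=\|z'-z\|-T\varepsilon_l\ge h_l\ge\varepsilon_l$. Now take $b_k=\varepsilon_l/D\le1$. The trial point is $z'$. By (11) the actual reduction is at least $\varepsilon_lD$, twice the predicted one, so this step is also accepted.

The run therefore spends $n_l\ge c_0\ell_l^th_l/\varepsilon_l$ iterations in block $l$, all with $\|g_k\|=\varepsilon_l$. Consequently
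$$n_l\varepsilon_l\ge\tfrac14c_0\rho_l\ell_l^{\,t-1},\qquad n_l\varepsilon_l^\sigma\ge\gamma_l:=\tfrac14c_0\rho_l\,(\theta A_l/\rho_l)^{\sigma-1}. \tag{12}$$
The number $\gamma_l>0$ does not depend on $H_l$, whereas $\varepsilon_l\to0$ as $H_l\to\infty$. Choose the depths successively so that $\varepsilon_l$ decreases to zero and $\gamma_l\,\omega(\varepsilon_l)\ge l$. Both divergence statements follow.

For the $C^\infty$ example take $\nu=t=2$, and build block $l$ with $r=l+2$. The constants $\theta\le1/4$ and $c_0$ now depend on $l$, which does not affect Steps 3 and 4. Since $\|F_l\|_{C^{l+2}}\le2^{-l}$, the sum is smooth. By the first inequality in (12), the depths can be chosen so that $\varepsilon_l$ decreases and $n_l\varepsilon_l\ge1$ for every $l$. ∎

**Remark 5.2.** Let $r>\nu=n$. Whatever the depths, the $C^r$ functions above have their level sets $L(x_0)$ in one fixed ball, and they satisfy one fixed bound $M$ as in Theorem 3.1. The ratios $a_{H+1}/a_H$ are bounded. So for each small $\varepsilon$ we can choose $H_1$ with $\varepsilon\le\varepsilon_1\le C\varepsilon$. By (12), at least $\gamma_1(C\varepsilon)^{-p}$ iterations then pass before $\|g_k\|<\varepsilon$.

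Combine this with Theorem 4.1(b). For sufficiently large fixed $R$ and $M$, under (2) and $\|B_k\|\le1$, the worst-case number of iterations is
$$\Theta\big(\varepsilon^{-1-(n-1)/(r-1)}\big).$$

## 6. Conclusions and future research

On a bounded level set, the convergence theorem of Shi, Zhang and Shen follows from a summability inequality that needs neither bounded matrices nor an angle condition. The best exponent in that inequality is determined by the smoothness of the objective and the nullity of its Hessian at stationary points. It is below the classical value $2$ exactly when $r>\nu$.

Two questions remain open here. The examples use specially chosen scalar matrices, so a particular choice such as BFGS or the exact Hessian might have a smaller exponent. Also, when $r=\nu$ the exponent $2$ is optimal, but a logarithmic improvement is not excluded.
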